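# A Dimension-Free Vapnik–Chervonenkis Inequality for Itô Integrals and Learned Martingale Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martingale-adversarial policy evaluation chooses its test function after seeing the trajectories, so the resulting stochastic integral is anticipating. For general adapted data, its size is governed by the Littlestone dimension, which is infinite even for thresholds. We prove that along nondegenerate diffusions the classical Vapnik–Chervonenkis (VC) theory applies instead. First, for bounded tests of VC dimension $V$ and $N$ episodes of length $T$, the expected supremum of the stochastic integrals is at most a constant times $\sqrt{VNT}$. The bound is optimal and does not depend on the state dimension or the time step. The tests need only be measurable, and the episodes may be steered by any bounded adaptive drift. Second, we derive this from a local entropy inequality for processes whose later states carry little information about earlier increments. The proof compresses the learned test to a few observed states and conditions on them. Third, we show that the inequality fails for degenerate noise, for adaptively chosen volatility, and for merely square-integrable martingales. Consequences include a Donsker theorem for Itô integrals, finite-sample guarantees for adversarial Critics, and a bound on backtest overfitting at every trading frequency.

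**Keywords:** continuous-time reinforcement learning; martingale; learned test function; VC dimension; sample compression; enlargement of filtration

**MSC:** 60H05; 60G44; 68Q32; 93E35

## 1. Introduction

Continuous-time reinforcement learning (RL) evaluates a policy by requiring a compensated value process $M$ to be a martingale. This is checked through moments $\mathbb E\int\rho(t,X_t)\,\mathrm dM_t$ indexed by test functions $\rho$ [1,2]. Qi, Xia, Deng and Guan [3] let an adversarial network learn $\rho$ and apply the method to high-dimensional financial problems.

Learning the test creates a statistical difficulty. A test fitted to the sampled paths depends on their future, so its integral need not be centered even when the Critic is exact. At time step $h$, the obvious bound on the bias is the total variation of the sampled martingale, of order $h^{-1/2}$. One cannot rely on smoothness of the test, because the best bounded test is a sign function [3, (A23)]. The error bound [3, (A26)] takes the uniform distance between the empirical and population objectives as given. Whether this distance stays bounded as $h\to0$ and the dimension $d$ grows decides whether learned tests are meaningful in continuous time.

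For independent observations, such suprema are controlled by the VC dimension [4]. For arbitrary adapted observations, sequential complexities are necessary, and thresholds already fail [5]. Smoothed analysis recovers the VC dimension at the price of the logarithm of a density ratio [6], which is of order $d\log(1/h)$ for a sampled diffusion. Ergodicity gives uniform convergence without a rate [7]. Maximal inequalities for families of stochastic integrals use bracketing-type conditions or continuity in a parameter [8,9], or treat scalar ergodic diffusions [10]. Additive functionals in several dimensions are studied in [11]. Chaining can also be combined with Krylov's estimate [12], with constants that grow with $d$. In RL, Mou [13] uses ellipticity to obtain oracle inequalities for value approximation. We know of no earlier bound for stochastic integrals over general VC classes that is uniform in $d$ and $h$.

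Our proof uses four established ideas. Boosting yields sample compression [14–16]. Conditioning on a future state adds a bridge drift to Brownian motion [17]. The Bismut–Elworthy–Li formula bounds this drift [18], and chaining can be run with randomized approximations [19]. Combining them gives three results.

- *An optimal maximal inequality for Itô integrals.* Theorem 1 bounds the supremum by $\sqrt{VNT}$ with no logarithmic loss. It requires no mixing, stationarity, or independence between episodes.
- *A general criterion for classical entropy to control martingales.* Theorem 2 applies when a state observed $\tau$ steps later predicts the current increment only to order $\tau^{-1/2}$. It also covers every order-invariant statistic of an independent sample.
- *Guarantees and limits for learned tests.* We bound the sampling error of offline and online adversarial evaluation, and show that the main hypotheses cannot be dropped.

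Section 2 introduces the setting and Section 3 states the main results. Section 4 treats offline and online learning, Section 5 gives financial applications, and Section 6 concludes. Proofs are in the appendix.

## 2. Sampled Diffusions and Test Classes

This section specifies the data, the tests, and the condition on the dynamics. Throughout, $C$ denotes an absolute constant, $C_p$ depends only on $p$, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm.

### 2.1. Episodes and Martingales

We observe $N$ successive episodes in $\mathbb R^d$,

$$\mathrm dX^e_t=\mu(t,X^e_t)\,\mathrm dt+\sigma(t,X^e_t)\big(\alpha^e_t\,\mathrm dt+\mathrm dW^e_t\big),\qquad 0\le t\le T,\quad e=1,\dots,N. \tag{1}$$

The filtration $(\mathcal F^e_t)$ increases in the lexicographic order of $(e,t)$. Each $W^e$ is an $m$-dimensional $(\mathcal F^e_t)$-Brownian motion, and $X^e_0$ is independent of $\mathcal F^{e-1}_T$. The control $\alpha$ is any predictable process with $|\alpha|\le B$. It may depend on all earlier episodes, as in online learning. A fixed feedback policy, including its effect on volatility, is part of $\mu$ and $\sigma$.

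For a predictable $\mathbb R^m$-valued process $\Theta$, put

$$M^e_t=\int_0^t\Theta^e_s\cdot\mathrm dW^e_s,\qquad [\Theta]_p^p=\frac1{NT}\sum_e\mathbb E\int_0^T|\Theta^e_t|^p\,\mathrm dt .$$

For a Critic $v$, the choice $\Theta=\sigma^\top\nabla v$ gives the martingale part of its compensated value process.

### 2.2. Test Functions and Their Entropy

Let $t_k=kh$ with $Kh=T$, and let $n=NK$. The input $Z^e_k$ of a test is a measurable function of $(e,k)$ and of at most $w\ge1$ states of episode $e$, read at deterministic grid times not later than $t_k$. The basic case is $Z^e_k=(t_k,X^e_{t_k})$, with $w=1$. For a real test $\rho$, define

$$S(\rho)=\sum_{e,k}\rho(Z^e_k)\big(M^e_{t_{k+1}}-M^e_{t_k}\big),\qquad |\rho|_n^2=\frac1n\sum_{e,k}\rho(Z^e_k)^2. \tag{2}$$

A test class $\mathcal T$ is a countable set of measurable functions with values in the unit ball of $\mathbb R^r$. Unless stated otherwise, $r=1$. Countability serves only to avoid measurability questions. Let $\mathcal N(\varepsilon,\mathcal T,Q)$ be the least size of an $\varepsilon$-net of $\mathcal T$ in $L^2(Q)$, with centers in $\mathcal T$. With the supremum taken over finitely supported probabilities, set

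$$H(\varepsilon)=1+\sup_Q\log\mathcal N(\varepsilon,\mathcal T,Q),\qquad \mathcal J(\delta)=\int_0^\delta\sqrt{H(\varepsilon)}\,\log^2(\mathrm e/\varepsilon)\,\mathrm d\varepsilon. \tag{3}$$

We call $\mathcal T$ *VC-type with parameter* $V$ if $H(\varepsilon)\le V\log(\mathrm e/\varepsilon)$ on $(0,1]$. In that case

$$\mathcal J(\delta)\le C\sqrt V\,\delta\log^{5/2}(\mathrm e/\delta). \tag{4}$$

A class of VC dimension or pseudo-dimension $V\ge1$ is VC-type with parameter $CV$ [4, Theorem 2.6.7]. This includes ReLU networks with unrestricted weights and a sign, clipping, or tanh output [20]. Sine outputs with unrestricted frequencies are not included.

### 2.3. The Bridge Score

Let $P_{t,s}$ be the transition kernel of (1) with $\alpha=0$.

**Assumption 1.** *The coefficients are continuous. For $\varphi\in C_c^\infty$, the function $P_{t,s}\varphi(x)$ is a classical solution of the backward Kolmogorov equation with terminal value $\varphi$. There are a Borel function $u$ and a constant $\kappa_0$ such that, for $t<s$, $x\in\mathbb R^d$, $q\ge2$ and $|\theta|\le1$,*

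$$\sigma(t,x)^\top\nabla P_{t,s}\varphi(x)=\int\varphi(y)\,u(t,x;s,y)\,P_{t,s}(x,\mathrm dy), \tag{5}$$

$$\|\theta\cdot u(t,x;s,\cdot)\|_{L^q(P_{t,s}(x,\cdot))}\le\frac{\kappa_0\,q}{\sqrt{s-t}}. \tag{6}$$

The function $u$ is the drift acquired by $W$ when the process is conditioned on $X_s=y$. Condition (6) concerns one direction at a time, which allows $\kappa_0$ to be independent of $d$. For Brownian motion, $u=(y-x)/(s-t)$ and $\kappa_0=1$.

**Proposition 1.** *Let $m=d$, and let $\mu,\sigma$ be smooth with bounded spatial derivatives of every positive order. Suppose that, for some $L\ge1$,*

$$\|\sigma\|_{\rm op},\ \|\sigma^{-1}\|_{\rm op}\le L,\qquad |\mu(t,x)-\mu(t,y)|+\|\sigma(t,x)-\sigma(t,y)\|_F\le L|x-y|.$$

*Then Assumption 1 holds with $\kappa_0=CL^2(1+L\sqrt T)$.*

The proof is given in Appendix A.1.

## 3. Maximal Inequalities for Learned Tests

We first state the result for diffusions, then isolate the property behind it, and finally examine its sharpness.

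### 3.1. The Inequality for Diffusions

**Theorem 1.** *Let Assumption 1 hold, and put $\kappa=(1+\kappa_0)(1+B^2T)$.*

*(i) If $\mathcal T$ is VC-type with parameter $V$, then for every $p>2$,*

$$\mathbb E\sup_{\rho\in\mathcal T}|S(\rho)|\le C_p\,\kappa\,[\Theta]_p\sqrt{wVNT}. \tag{7}$$

*(ii) Let $|\Theta|\le1$ and $0<\delta\le1$. Every random element $\hat\rho$ of a test class $\mathcal T$ with $\mathbb E|\hat\rho|_n^2\le\delta^2$ satisfies*

$$\mathbb E|S(\hat\rho)|\le C\kappa\sqrt{wNT}\,\mathcal J(\delta). \tag{8}$$

*(iii) Both bounds hold, with $w=1$, for the Itô integrals $S(\rho)=\sum_e\int_0^T\rho(t,X^e_t)\,\mathrm dM^e_t$. Here $|\rho|_n^2$ is replaced by $(NT)^{-1}\sum_e\int_0^T\rho(t,X^e_t)^2\,\mathrm dt$.*

The proof is given in Appendix A.5. The test $\hat\rho$ may depend on all the data in any way. Part (ii) is finite whenever $H(\varepsilon)=O(\varepsilon^{-a})$ with $a<2$, the same range of exponents as in the classical entropy integral.

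### 3.2. A General Forgetting Criterion

Let $I=\{0,\dots,n-1\}$. Consider a filtration $(\mathcal F_i)_{i\in I}$, adapted states $X_i$ in any measurable space, and integrable increments $\xi_i\in\mathbb R^m$. We call the elements of a set $\mathcal P\subset I$ *pins*. They are the times whose states are revealed in advance.

**Definition 1.** *Let $\kappa\ge1$. The system is $\kappa$-forgetful if there are random vectors $D_{ij}$, $i<j$, with two properties.*

*(F1) For $q\ge2$ and every $\mathcal F_i$-measurable $\theta$ with $|\theta|\le1$,*

$$\|\theta\cdot D_{ij}\|_q\le\kappa q\,(j-i)^{-1/2}.$$

*(F2) For every deterministic $\mathcal P\subset I$ and all bounded $y_i$ measurable with respect to $\mathcal G_i=\mathcal F_i\vee\sigma(X_j:j\in\mathcal P)$,*

$$\mathbb E\exp\sum_{i\in I}\Big[y_i\cdot(\xi_i-D^{\mathcal P}_i)-|y_i|^2\Big]\le\exp(\kappa^2|\mathcal P|).$$

*Here $D^{\mathcal P}_i=D_{ij}$ for the first pin $j>i$, and $D^{\mathcal P}_i=0$ if there is none.*

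Thus $D_{ij}$ is the part of $\xi_i$ that is explained by $X_j$. Let $Z_i$ be a measurable function of $i$ and of $w$ states with deterministic indices at most $i$. Given $\mathcal F_i$-measurable $m\times r$ matrices $A_i$ with $\|A_i\|_{\rm op}\le1$, write

$$\Sigma(\rho)=\sum_{i\in I}A_i\rho(Z_i)\cdot\xi_i .$$

**Theorem 2.** *Let the system be $\kappa$-forgetful.*

*(a) Let $r=1$ and $0<\delta\le1$. Every random $\hat\rho\in\mathcal T$ with $\mathbb E\sum_i|A_i\hat\rho(Z_i)|^2\le n\delta^2$ satisfies*

$$\mathbb E|\Sigma(\hat\rho)|\le C\kappa\sqrt{wn}\,\mathcal J(\delta).$$

*(b) Let $r$ be arbitrary and let $\mathcal T$ be VC-type with parameter $V$. If, for some $N\ge1$, $D_{ij}=0$ whenever $j-i>n/N$, then*

$$\mathbb E\sup_{\rho\in\mathcal T}|\Sigma(\rho)|\le C\kappa w\sqrt n\left(\sqrt V+\frac{V^2\log^4(\mathrm eN)}{\sqrt N}\right).$$

The proof is given in Appendices A.2 and A.3. At accuracy $\eta$, the learned test is reconstructed from about $H(\eta)\log(1/\eta)$ observed states. Once these are pinned, the reconstruction is predictable. Pinning $b$ states costs about $\kappa\sqrt{nb}$, the same order as a choice among $\mathrm e^b$ fixed tests.

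The next result supplies two families of examples. Its proof is in Appendix A.4.

**Proposition 2.** *(a) Under Assumption 1, sample (1) on an equally spaced grid in $[0,T]$ of step $h$, and concatenate the episodes. Let $X_i$ be the state at the start of step $i$ and $\sqrt h\,\xi_i$ the increment of $W$ over that step. This system is $C(1+\kappa_0)(1+B^2T)$-forgetful, with $D_{ij}=0$ across different episodes.*

*(b) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in a Polish space, with their natural filtration, and let $X_i=\sum_{l\le i}\delta_{\zeta_l}$. Let $\xi_i=\psi_i(\zeta_1,\dots,\zeta_i;\zeta_{i+1})\in[-1,1]$ be martingale differences. This system is $C$-forgetful.*

In (b), a test may read any statistic that ignores the order of the past observations. This includes the position of a random walk on an abelian group or of a sampled Lévy process.

### 3.3. Sharpness

Let $\mathcal T_0=\{y\mapsto\operatorname{sgn}(c-y):c\in\mathbb Q\}$, with $\operatorname{sgn}0=1$. This class has VC dimension one.

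**Proposition 3.** *(a) For every $\{-1,1\}$-valued class of VC dimension $V$, there are a grid and inputs such that, with $X=M=W$ scalar,*

$$\mathbb E\sup_\rho S(\rho)=\sqrt{2VNT/\pi}.$$

*(b) Let $N=T=d=1$ and $Z_k=X_{t_k}$. In each of the following cases, $\mathbb E\sup_{\mathcal T_0}S\to\infty$ as $h\to0$:*

- *$X=W$ and $\Theta_t=(1-t)^{-1/2}/\log(\mathrm e/(1-t))$, for which $[\Theta]_2<\infty$;*
- *$\Theta=1$ and $\mathrm dX_t=(1-t)^{-1}\mathrm e^{-1/(2(1-t))}\,\mathrm dW_t$.*

*(c) Let $N=T=1$ and let $K$ be even. There are driftless processes in $\mathbb R^d$ with predictable covariance between $I_d$ and $3I_d$, scalar inputs with $w=1$, and $|\Theta|\le1$, such that*

$$\liminf_{d\to\infty}\mathbb E\sup_{\mathcal T_0}S\ge(2\pi h)^{-1/2}.$$

The proof is given in Appendix A.6. By (a), the VC dimension determines the worst case for every binary class, up to constants. The first case of (b) adapts an observation of Jeulin and Yor [17] and shows that $p>2$ is needed. In the second case, the volatility is smooth and vanishes only at the terminal time. Part (c) shows that the adaptivity allowed in the drift cannot be allowed in the volatility.

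## 4. Offline and Online Learning

We now apply the inequalities to policy evaluation. The proofs are in Appendix A.7.

### 4.1. Offline Learning: Independent Episodes

In this subsection, $\alpha=0$, the episodes are i.i.d., and Assumption 1 holds. The first result describes the learned-test statistic when the Critic is exact.

**Corollary 1.** *Let $(X^e,W^e,\Theta^e)$ be i.i.d., with $|\Theta|\le1$, and let $\mathcal J(1)<\infty$. Then*

$$\rho\mapsto N^{-1/2}\sum_e\int_0^T\rho(t,X^e_t)\,\mathrm dM^e_t$$

*converges weakly in $\ell^\infty(\mathcal T)$ to a tight centered Gaussian process.*

Next, let the Critic be learned too. Let $f$ and $g$ be the running and terminal rewards, $v^*$ the value function, and $\mathcal L$ the time–space generator. Let $\mathcal V$ be a countable class of $C^{1,2}$ functions with $v(T,\cdot)=g$. With $M^v_t=v(t,X_t)+\int_0^tf(s,X_s)\,\mathrm ds$, define

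$$\widehat G(v,\rho)=\frac1N\sum_{e,k}\rho(t_k,X^e_{t_k})\big(M^{v,e}_{t_{k+1}}-M^{v,e}_{t_k}\big),\qquad G=\mathbb E\widehat G .$$

Let $r_v(t_k,x)$ be the conditional mean of the $k$th increment given $X_{t_k}=x$, and put $\mathcal E(v)=\sum_k\mathbb E|r_v(t_k,X_{t_k})|$. Telescoping gives $\max_k\mathbb E|(v-v^*)(t_k,X_{t_k})|\le\mathcal E(v)$.

**Corollary 2.** *Let $T\le1$. Suppose that $\mathcal T$, $\{\sigma^\top\nabla v:v\in\mathcal V\}$ and $\{\mathcal Lv+f:v\in\mathcal V\}$ are bounded by one and VC-type with parameter $V$. Then, for all $d$ and $h$,*

$$\mathbb E\sup_{v,\rho}|\widehat G-G|\le\varepsilon_N:=C\kappa\left(\sqrt{\frac VN}+\frac{V^2\log^4(\mathrm eN)}{N}\right). \tag{9}$$

*If $\mathcal T$ also contains $\operatorname{sgn}r_v$ for each $v$, every minimizer $\hat v$ of $\sup_\rho|\widehat G(v,\rho)|$ satisfies $\mathbb E\,\mathcal E(\hat v)\le\inf_{\mathcal V}\mathcal E+2\varepsilon_N$.*

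### 4.2. Online Learning: Adaptively Collected Episodes

We return to general $\alpha$. Suppose that $\mathrm dY^e=R^e\,\mathrm dt+\mathrm dM^e$ is observed, where $R$ is adapted and square integrable and $|\Theta|\le1$. In policy evaluation, $Y$ is the compensated value process of the Critic in use, and $R$ is its Bellman residual. Write $\bar R$ for the averages of $R$ over the steps.

**Corollary 3.** *Let Assumption 1 hold, let $\mathcal T$ be VC-type with parameter $V$, and suppose that $\varepsilon^2:=\kappa^2wV/(NT)\le1$. Let $\hat\rho\in\mathcal T$ maximize*

$$\sum_{e,k}\Big[\rho(Z^e_k)\big(Y^e_{t_{k+1}}-Y^e_{t_k}\big)-\frac h2\rho(Z^e_k)^2\Big].$$

*Then*

$$\mathbb E|\hat\rho-\bar R|_n^2\le2\inf_{\rho\in\mathcal T}\mathbb E|\rho-\bar R|_n^2+C\varepsilon^2\log^5(\mathrm e/\varepsilon).$$

A penalized adversary therefore recovers the residual at the parametric rate, up to logarithms, from adaptively collected data.

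## 5. Financial Applications

In a Black–Scholes market with constant coefficients, prices are functions of time and the driving Brownian motion. Taking that Brownian motion as the state gives $\kappa_0=1$ and $B=0$, for every number of assets and every correlation matrix.

### 5.1. Basket-Option Pricing

Consider the equally weighted basket call of [3], with initial prices $x_0$, common volatility $\sigma$, and no dividends. Each Delta lies in $[0,1/d]$. For the discounted option price, $|\Theta_t|$ is therefore at most $\sigma$ times the discounted basket, so $[\Theta]_4\le\sigma x_0\mathrm e^{3\sigma^2T/2}$. By (7),

$$\mathbb E\sup_{\rho\in\mathcal T}\frac{|S(\rho)|}N\le C\sigma x_0\,\mathrm e^{3\sigma^2T/2}\sqrt{\frac{VT}N}$$

for tests of the current time and prices. This bounds the spurious violation that an adversary can find at the exact price.

### 5.2. Backtesting on One Historical Path

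Strategies fitted to price histories can learn to anticipate them [21]. Let $\mathrm dY=R\,\mathrm dt+\mathrm dM$ be the excess return of any predictable portfolio with volatility at most $\bar\sigma$. A timing rule scales the exposure by $\rho\in[-1,1]$ after reading $w$ current or past price vectors. Choose the rule in hindsight from a VC-type class. By (8) with $N=1$, its return per unit time differs from the part earned from $R$ by at most

$$C\bar\sigma\sqrt{wV/T}$$

in expectation. The bound is the same at every trading frequency and for every number of assets.

## 6. Conclusions

Along diffusions with a dimension-free bridge score, Itô integrals over a VC class obey the same maximal inequality as sums of independent variables. Learned martingale tests thus remain statistically valid as the time step vanishes and the dimension grows. The counterexamples show that this depends on the dynamics as well as on the martingale property.

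We have not determined whether the logarithm in (3) is necessary, or the best second term for vector-valued classes in Theorem 2(b). The results concern sampling error and do not establish convergence of gradient-based training.

**Abbreviations:** RL, reinforcement learning; VC, Vapnik–Chervonenkis.

## Appendix A. Proofs of Theoretical Results

### Appendix A.1. Proof of Proposition 1

The regularity of $P_{t,s}\varphi$ is classical [12, Chapter 2]. Let $\mathsf J$ be the Jacobian of the flow started at $(t,x)$. The Bismut–Elworthy–Li formula [18] states that, for $0<\tau\le s-t$ and $z\in\mathbb R^d$,

$$z\cdot\nabla P_{t,s}\varphi(x)=\mathbb E[\varphi(X_s)\Gamma_\tau(z)],\qquad \Gamma_\tau(z)=\frac1\tau\int_t^{t+\tau}\sigma^{-1}(t',X_{t'})\mathsf J_{t'}z\cdot\mathrm dW_{t'} .$$

Hence $\mathbb E[\Gamma_\tau(\sigma(t,x)\theta)\mid X_s=y]$ is linear in $\theta$ and independent of $\tau$. Denote it by $\theta\cdot u(t,x;s,y)$. As the density of one Borel kernel with respect to another, $u$ has a jointly Borel version. This proves (5).

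Itô's formula and Gronwall's lemma give $\|\mathsf J_{t'}z\|_q\le\mathrm e^{(L+qL^2/2)(t'-t)}|z|$. Choose $\tau=\min\{s-t,1/(qL^2)\}$, so that this norm is at most $\mathrm e|z|$ on $[t,t+\tau]$. A continuous martingale $U$ started at zero satisfies $\|U_t\|_q\le2\sqrt q\,\|\langle U\rangle_t^{1/2}\|_q$ [22]. Therefore

$$\|\theta\cdot u\|_q\le\|\Gamma_\tau(\sigma\theta)\|_q\le2\mathrm eL^2\sqrt{q/\tau}\le CL^2(1+L\sqrt T)\frac q{\sqrt{s-t}}.\qquad\square$$

### Appendix A.2. Randomized Compression

Fix an integer level $\ell\ge1$ and put

$$\eta=2^{-\ell},\qquad H_\ell=H(2^{-7}\eta),\qquad k=\lceil2^{15}H_\ell\rceil,\qquad J=4\ell .$$

For each $k$-tuple of inputs, fix a list of $\lfloor\mathrm e^{H_\ell}\rfloor$ elements of $\mathcal T$ that is a $2^{-7}\eta$-net for its empirical $L^2$ norm. For each input $z$, fix an $\eta$-net $E_\ell(z)$ of $\{\rho(z):\rho\in\mathcal T\}$ with at most $\mathrm e^{H_\ell}$ points. Taking the first valid list in an enumeration makes these choices measurable.

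A *code* is a sequence $c=(\mathbf i_a,\nu_a)_{a\le J}$, where $\mathbf i_a\in I^k$ and $\nu_a\in\{1,\dots,\lfloor\mathrm e^{H_\ell}\rfloor\}$. It is decoded as follows.

1. Let $g_a$ be element $\nu_a$ of the list attached to the inputs with indices $\mathbf i_a$.
2. At a point $z$, select the first $a$ such that more than half of $g_1(z),\dots,g_J(z)$ lie within $2\eta$ of $g_a(z)$. Select $a=1$ if there is none.
3. Let $\rho_c(z)$ be the first nearest point of $E_\ell(z)$ to $g_a(z)$.

The function $\rho_c$ depends on the data only through the $Jk$ inputs named in $c$.

**Lemma A1.** *Given $Z_0,\dots,Z_{n-1}$ and $\rho\in\mathcal T$, there is a random code $c$ such that:*

1. *$\sum_i|\rho_c(Z_i)-\rho(Z_i)|^2\le20n\eta^2$ always;*
2. *its law is at most $\exp(C\ell^2H_\ell)$ times the uniform law on codes;*
3. *each of its $Jk$ indices takes any given value with probability at most $4^J/n$.*

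**Proof.** *One round.* Let $Q$ be a probability on $I$ and $Q_k$ the empirical measure of $k$ independent draws from it. For $g\in\mathcal T$, put

$$\psi_g(i)=\min\{1,|g(Z_i)-\rho(Z_i)|/\eta\}.$$

The list attached to the sample gives a $2^{-7}$-net of these functions in $L^2(Q_k)$. Symmetrization and the maximal inequality for finitely many Rademacher sums yield

$$\mathbb E\sup_g(Q-Q_k)\psi_g\le2\Big(2^{-7}+\sqrt{2H_\ell/k}\Big)\le2^{-5}.$$

The supremum is nonnegative because $\psi_\rho=0$. It is therefore at most $2^{-4}$ with probability at least $1/2$. Draw $\mathbf i$ from $Q^{\otimes k}$ conditioned on this event, so that its law is at most $2Q^{\otimes k}$. Let $g$ be the first element of its list within $2^{-7}\eta$ of $\rho$. Call an index $i$ *bad* if $|g(Z_i)-\rho(Z_i)|>\eta$. Then

$$Q(\text{bad})\le Q\psi_g\le2^{-7}+2^{-4}<1/8 .$$

*Boosting.* Start with weights $\omega_0\equiv1$ on $I$. In round $a$, apply the preceding step with $Q$ proportional to $\omega_{a-1}$, which produces $(\mathbf i_a,\nu_a)$. Obtain $\omega_a$ by doubling the weights of bad indices and halving the others. Each round multiplies the total weight by at most $11/16$, so

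$$\sum_i\omega_J(i)\le n(11/16)^{4\ell}\le n\eta^2 .$$

An index that is bad in at least half the rounds has $\omega_J(i)\ge1$. There are at most $n\eta^2$ such indices, and at each of them the error is at most $2$.

At any other index, a majority of the $g_a(Z_i)$ lie within $\eta$ of $\rho(Z_i)$. Step 2 of the decoder then finds a value. Since two majorities intersect, this value lies within $3\eta$ of $\rho(Z_i)$, and within $4\eta$ after rounding. This proves the first claim.

In round $a$ the weights lie in $[2^{1-a},2^{a-1}]$, so $Q(i)\le4^{J-1}/n$. This gives the third claim. It also bounds the density of the code with respect to the uniform law by $(2\cdot4^{Jk}\mathrm e^{H_\ell})^J$, which gives the second. $\square$

### Appendix A.3. Proof of Theorem 2

We may assume $\mathcal J(\delta)<\infty$. Replacing $\mathcal T$ by $\mathcal T\cup(-\mathcal T)\cup\{0\}$ changes $H$ by at most an absolute factor, so it suffices to bound $\mathbb E\Sigma(\hat\rho)$. For (b), take $\delta=1$, let $\hat\rho$ maximize $\Sigma$ over a finite subclass, and use monotone convergence at the end.

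**Step 1: Chaining.** Define $\ell_0\ge1$ by $2^{-\ell_0}<\delta\le2^{1-\ell_0}$. Conditionally on all the original random variables, including $\hat\rho$, draw independent codes $c_\ell$ for $\hat\rho$ at the levels $\ell\ge\ell_0$. Put $\rho^{(\ell)}=\rho_{c_\ell}$ and $\rho^{(\ell_0-1)}=0$. Since $|\rho^{(\ell)}-\hat\rho|(Z_i)\le\sqrt{20n}\,2^{-\ell}$,

$$\mathbb E\Sigma(\hat\rho)=\sum_{\ell\ge\ell_0}\mathbb E\sum_i\Delta^{(\ell)}_i\cdot\xi_i,\qquad \Delta^{(\ell)}_i=A_i\big(\rho^{(\ell)}-\rho^{(\ell-1)}\big)(Z_i). \tag{A1}$$

Fix $\ell$, use the notation of Appendix A.2, and write $\Delta_i=\Delta_i^{(\ell)}$. Lemma A1, together with the hypothesis on $\hat\rho$ when $\ell=\ell_0$, gives

$$|\Delta_i|\le2,\qquad \mathbb E\sum_i|\Delta_i|^2\le200n\eta^2. \tag{A2}$$

Let $\hat c=(c_{\ell-1},c_\ell)$, with the first entry omitted at level $\ell_0$. Each input named in $\hat c$ reads $w$ states. List their times, with repetitions, as $j_1,\dots,j_b$, and let $\mathcal P(\hat c)$ be the set of these times. The number $b$ is deterministic and satisfies

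$$b\le Cw\ell H_\ell .$$

**Step 2: The martingale part.** For a deterministic value $c$ of the code pair, $\mathcal P(c)$ is deterministic and $\Delta_i(c)$ is $\mathcal G_i$-measurable. For $\lambda>0$, put

$$\Phi_c=\sum_i\Big[\lambda\Delta_i(c)\cdot\big(\xi_i-D_i^{\mathcal P(c)}\big)-\lambda^2|\Delta_i(c)|^2\Big].$$

By (F2), $\mathbb E\,\mathrm e^{\Phi_c}\le\mathrm e^{\kappa^2b}$. The second claim of Lemma A1 holds conditionally on the data, so

$$\mathbb E\,\mathrm e^{\Phi_{\hat c}}\le\mathrm e^{C\ell^2H_\ell}\operatorname*{average}_c\mathbb E\,\mathrm e^{\Phi_c}\le\exp(C\ell^2H_\ell+\kappa^2b).$$

Apply Jensen's inequality, use (A2), and optimize over $\lambda$. This gives

$$\mathbb E\sum_i\Delta_i\cdot\big(\xi_i-D_i^{\mathcal P(\hat c)}\big)\le C\kappa\,\eta\,\ell\sqrt{wnH_\ell}. \tag{A3}$$

**Step 3: Moments at the random pins.** If $r=1$, then $\Delta_i$ is a multiple of the vector $A_i$. In general, it equals $A_i(y-y')$ for some $y\in E_\ell(Z_i)$ and $y'\in E_{\ell-1}(Z_i)$, with $y'=0$ at the first level. Up to sign, its direction therefore belongs to an $\mathcal F_i$-measurable list that does not depend on the code. The list has one entry if $r=1$ and at most $\mathrm e^{2H_\ell}$ entries otherwise.

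Let $D^*_{ij}$ be the maximum of $|\theta\cdot D_{ij}|$ over the unit vectors $\theta$ in this list. Then $|\Delta_i\cdot D_{ij}|\le|\Delta_i|D^*_{ij}$. Use (F1) with $q=4J$ in the scalar case, and with $q=4J+2H_\ell$ and a sum over the list in general. We obtain

$$\|D^*_{ij}\|_{4J}\le\frac{\Lambda}{\sqrt{j-i}},\qquad \Lambda=\begin{cases}C\kappa\ell,&r=1,\\ C\kappa(\ell+H_\ell),&\text{in general.}\end{cases} \tag{A4}$$

Each $j_a$ is a deterministic function of one index of the code. For nonnegative variables $U_j$ on the original probability space, the third claim of Lemma A1 therefore gives

$$\mathbb EU_{j_a}\le\big(\mathbb EU_{j_a}^J\big)^{1/J}\le4\max_j\|U_j\|_J .$$

For an index $i$ followed by a pin, let $\tau_i$ be the distance to the next pin and put $D^*_i=D^*_{i,i+\tau_i}$. The other indices contribute no drift. Apply the last inequality to $U_j=(D^*_{j-\tau,j})^p$, taken as zero if $j<\tau$, and sum over the pins:

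$$\mathbb E\sum_{i:\,\tau_i=\tau}(D^*_i)^p\le4b\Lambda^p\tau^{-p/2},\qquad p\in\{1,2,4\}. \tag{A5}$$

**Step 4: The drift part.** Put $\bar\tau=n/b$. Summing (A5) over three ranges of $\tau$ gives

$$\mathbb E\sum_{\tau_i\le\eta^2\bar\tau}D^*_i\le8\Lambda\eta\sqrt{nb},\qquad \mathbb E\sum_{\eta^2\bar\tau<\tau_i\le\bar\tau}(D^*_i)^2\le Cb\Lambda^2\ell,$$

$$\mathbb E\sum_{\tau_i>\bar\tau}(D^*_i)^2\le\Big(n\,\mathbb E\sum_{\tau_i>\bar\tau}(D^*_i)^4\Big)^{1/2}\le\Big(\frac{8nb\Lambda^4}{\bar\tau}\Big)^{1/2}\le3b\Lambda^2 .$$

On the first range use $|\Delta_i|\le2$. On the other two use the Cauchy–Schwarz inequality and (A2). It follows that

$$\mathbb E\sum_i\big|\Delta_i\cdot D_i^{\mathcal P(\hat c)}\big|\le C\Lambda\eta\sqrt{nb\ell}. \tag{A6}$$

**Step 5: Summation.** For $r=1$, (A3) and (A6) bound the $\ell$th term of (A1) by $C\kappa\sqrt{wn}\,2^{-\ell}\ell^2\sqrt{H_\ell}$. Since $H$ is nonincreasing, $2^{-\ell}\ell^2\sqrt{H_\ell}$ is at most $C$ times the integral in (3) over $[2^{-\ell-8},2^{-\ell-7}]$. Summing over $\ell\ge\ell_0$ proves (a).

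For (b), we have $H_\ell\le CV\ell$, $\Lambda\le C\kappa V\ell$ and $b\le CwV\ell^2$. The terms (A3) sum to at most $C\kappa\sqrt{wnV}$. Since only $\tau\le n/N$ contributes, (A5) with $p=1$ also bounds the left side of (A6) by

$$Cb\Lambda\sqrt{n/N}\le C\kappa wV^2\ell^3\sqrt{n/N}.$$

Use this bound when $2^\ell\le\sqrt N$. For larger $\ell$, use (A6), which is at most $C\kappa V^{3/2}\ell^{5/2}2^{-\ell}\sqrt{wn}$. The sum is at most $C\kappa wV^2\sqrt{n/N}\log^4(\mathrm eN)$. $\square$

### Appendix A.4. Proof of Proposition 2

**(a)** Write $t_i$ for the starting time of step $i$ within its episode. For $i<j$ in the same episode, set

$$D_{ij}=h^{-1/2}\int_{t_i}^{t_i+h}\big(u(t,X_t;t_j,X_{t_j})-\alpha_t\big)\,\mathrm dt .$$

Set $D_{ij}=0$ otherwise.

*Removing the control before the pins.* Fix $\mathcal P$. Let $\chi=1$ at the times that precede a pin of the same episode, and $\chi=0$ elsewhere. By Girsanov's theorem, there is an equivalent probability $\widetilde{\mathbb P}$ under which each $\widetilde W^e=W^e+\int\chi\alpha^e\,\mathrm dt$ is a Brownian motion, and

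$$\widetilde{\mathbb E}\big(\mathrm d\mathbb P/\mathrm d\widetilde{\mathbb P}\big)^2\le\exp(B^2T|\mathcal P|). \tag{A7}$$

The density process does not change between episodes, so $X_0^e$ remains independent of $\mathcal F_T^{e-1}$.

Work under $\widetilde{\mathbb P}$, and let $s$ be a pinned time. By Itô's formula, $P_{t,s}\varphi(X_t)$ is a bounded martingale on $[0,s]$. Up to its last pin, each episode is thus Markov with kernel $P_{t,s}$ in the full filtration. In particular, the pinned states of later episodes are jointly independent of everything up to the end of the current one.

By (5), the integrand of this martingale is $\widetilde{\mathbb E}[\varphi(X_s)u(t,X_t;s,X_s)\mid\mathcal F_t]$. For $t<t'\le s$ and bounded $\mathcal F_t$-measurable $U$, the Itô isometry then gives

$$\widetilde{\mathbb E}\Big[U\varphi(X_s)\Big(\widetilde W_{t'}-\widetilde W_t-\int_t^{t'}u(\tau,X_\tau;s,X_s)\,\mathrm d\tau\Big)\Big]=0 .$$

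The time integral is integrable by (6). By a monotone class argument and Lévy's characterization, $\widetilde W-\int u\,\mathrm dt$ is a Brownian motion on $[0,s]$ for $\mathcal F_t\vee\sigma(X_s)$.

*Property (F2).* Put $\zeta_i=\xi_i-D_i^{\mathcal P}$. Suppose that the next pin $j$ lies in the same episode. Then $\zeta_i$ is a normalized increment of the Brownian motion just found, so it is standard normal given $\mathcal F_i\vee\sigma(X_j)$. The later pinned states are conditionally independent of $\mathcal F_j$ given $X_j$. Hence $\zeta_i$ is also standard normal given $\mathcal G_i$.

If no pin follows in the same episode, then $\zeta_i$ is a normalized increment of $\widetilde W$. The same conclusion holds because the later pinned states are independent of the current episode and its past.

In both cases, $\zeta_i$ is $\mathcal G_{i'}$-measurable for $i'>i$. Successive conditioning gives

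$$\widetilde{\mathbb E}\exp\sum_i\big[2y_i\cdot\zeta_i-2|y_i|^2\big]=1 .$$

By the Cauchy–Schwarz inequality and (A7), the expectation in (F2) is at most $\exp(B^2T|\mathcal P|/2)$.

*Property (F1).* Take $\mathcal P=\{j\}$. We have

$$h^{-1/2}\int_{t_i}^{t_i+h}\frac{\mathrm dt}{\sqrt{t_j-t}}\le\frac2{\sqrt{j-i}},\qquad B\sqrt h\le\frac{B\sqrt T}{\sqrt{j-i}} .$$

Let $U$ be the part of $\theta\cdot D_{ij}$ that involves $u$. By (6) and Minkowski's inequality, $\|U\|_{L^q(\widetilde{\mathbb P})}\le2\kappa_0q/\sqrt{j-i}$. With $q'=q(1+B^2T)$, (A7) gives

$$\|U\|_q\le\|U\|_{q'}\le\mathrm e^{B^2T/(2q')}\|U\|_{L^{2q'}(\widetilde{\mathbb P})}\le\frac{C\kappa_0(1+B^2T)q}{\sqrt{j-i}} .$$

Together with the bound on the control term, this proves (F1).

**(b)** Set

$$D_{ij}=\frac1{j-i}\sum_{l=i+1}^j\psi_i(\zeta_1,\dots,\zeta_i;\zeta_l).$$

Given $\mathcal F_i$, this is an average of independent centered variables in $[-1,1]$, so Hoeffding's inequality gives (F1). If $j$ is the next pin, then, given $\mathcal G_i$, the sequence $(\zeta_{i+1},\dots,\zeta_j)$ is a uniform ordering of the atoms of $X_j-X_i$. Thus $D_i^{\mathcal P}=\mathbb E[\xi_i\mid\mathcal G_i]$, and this identity also holds if no pin follows. Hoeffding's lemma and successive conditioning give (F2). $\square$

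### Appendix A.5. Proof of Theorem 1

Assume $0\in\mathcal T$. By monotone convergence, it suffices in (i) to bound the supremum over a finite subclass. In (ii), it suffices to treat $\hat\rho$ with finite range, by replacing it with zero outside a finite subclass.

Only finitely many stochastic integrals are then involved. We may therefore approximate $\Theta$ in $L^p$ by predictable step processes on equally spaced refinements of the grid, preserving the bound $|\Theta|\le1$ in (ii). Apply Proposition 2(a) on the refined grid, of step $h'$, and give each fine step the input of the coarse step containing it. Each input still reads at most $w$ states. With $A_i=\Theta_i$, we have $S=\sqrt{h'}\,\Sigma$, and the number of steps is $NT/h'$. Theorem 2(a) now gives (ii).

For (i), normalize $[\Theta]_p=1$ and write $\Theta=\sum_{a\ge0}2^aA^{(a)}$, where

$$A^{(0)}=\Theta\mathbf 1_{\{|\Theta|\le1\}},\qquad A^{(a)}=2^{-a}\Theta\mathbf 1_{\{2^{a-1}<|\Theta|\le2^a\}}\quad(a\ge1).$$

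By Markov's inequality, Theorem 2(a) applies to $A^{(a)}$ with $\delta_a=\min\{1,2^{-(a-1)p/2}\}$. By (4), $\sum_a2^a\mathcal J(\delta_a)\le C_p\sqrt V$ for $p>2$. This proves (i).

For (iii), use the grids $(\upsilon+h\mathbb Z)\cap[0,T]$ with $0\le\upsilon<h$, omitting the two incomplete steps. The preceding argument applies to each of them. If $\upsilon$ is uniform, the distance from a fixed time to the preceding grid point is uniform on $[0,h)$. By continuity of translations in $L^2$, there are $h\to0$ and shifts $\upsilon_h$ along which the sampled version of $\rho(t,X_t^e)$ converges to it in $L^2(\mathrm dt\otimes\mathbb P)$, simultaneously for all $\rho$ in a finite subclass. The tests are bounded, so the empirical norms and the stochastic integrals converge as well. Passing to the limit, with $\mathcal J$ continuous, proves (iii). $\square$

### Appendix A.6. Proof of Proposition 3

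**(a)** Take $K=V$, and let the input at step $k$ be the $k$th point of a shattered set. The supremum is then the sum of the absolute values of $V$ centered normal variables, each of variance $NT/V$.

**(b)** In both cases $\mathrm dX=\varsigma(t)\,\mathrm dW$ with deterministic $\varsigma>0$. A rational threshold close enough to $X_1$ realizes the signs $\operatorname{sgn}(X_1-X_{t_k})$. For a centered Gaussian pair,

$$\mathbb E[\operatorname{sgn}(U)U']=\sqrt{2/\pi}\,\operatorname{Cov}(U,U')/\|U\|_2 .$$

Fatou's lemma therefore gives

$$\liminf_{h\to0}\mathbb E\sup_{\mathcal T_0}S\ge\sqrt{\frac2\pi}\int_0^1\frac{\Theta_t\,\varsigma(t)}{\big(\int_t^1\varsigma^2\big)^{1/2}}\,\mathrm dt .$$

The integrand is $1/[(1-t)\log(\mathrm e/(1-t))]$ in the first case and $1/(1-t)$ in the second. Both integrals diverge.

**(c)** Let $M$ follow a scalar Brownian motion on even steps and remain constant on odd steps. Let $\epsilon_k$ be the sign of its increment on step $2k$. With an independent $d$-dimensional Brownian motion $W'$, put

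$$\mathrm dX=(2+a_t)^{1/2}\,\mathrm dW',\qquad X_0=0,$$

where $a_t=4^{-k}\epsilon_k$ on step $2k+1$ and $a_t=0$ on even steps. Use the input $Y_t=|X_t|^2/d-2t$. By Itô's formula, $Y_t-\int_0^ta$ has second moment at most $C/d$.

The integral $\int_{t_{2k}}^1a$ has sign $\epsilon_k$ and modulus at least $\frac23h4^{-k}$. With probability tending to one as $d\to\infty$, a threshold near $Y_1$ thus reproduces every $\epsilon_k$. Since $|S|$ is bounded by the total variation of the sampled $M$, whose law does not depend on $d$, the expected supremum tends to $(K/2)\sqrt{2h/\pi}=(2\pi h)^{-1/2}$. $\square$

### Appendix A.7. Proofs of Corollaries 1–3

We use the classical inequality [4, Theorem 2.14.1]. For $N$ i.i.d. observations and a class bounded by one, the expected uniform deviation of empirical means is at most $CN^{-1/2}\int_0^1\sqrt{H(\varepsilon)}\,\mathrm d\varepsilon$.

**Corollary 1.** The finite-dimensional distributions converge by the central limit theorem. The class is totally bounded for the seminorm $|\rho|^2=\mathbb E|\rho|_n^2$. Apply the classical inequality at each time and integrate. This shows that $|\rho-\rho'|_n^2\to|\rho-\rho'|^2$ uniformly over pairs, in expectation. Theorem 1(iii), applied to $(\mathcal T-\mathcal T)/2$, then gives

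$$\limsup_{N\to\infty}N^{-1/2}\,\mathbb E\sup_{|\rho-\rho'|\le\delta}|S(\rho)-S(\rho')|\le C\kappa\sqrt T\,\mathcal J(\delta).$$

The right side tends to zero with $\delta$. Weak convergence follows from [4, Theorems 1.5.4 and 1.5.7].

**Corollary 2.** Let $\underline t$ be the last grid time not later than $t$. By Itô's formula,

$$\widehat G(v,\rho)=\frac1N\sum_e\int_0^T\rho(\underline t,X^e_{\underline t})\Big[(\mathcal Lv+f)(t,X^e_t)\,\mathrm dt+(\sigma^\top\nabla v)(t,X^e_t)\cdot\mathrm dW^e_t\Big].$$

Both product classes are VC-type with parameter $CV$. The classical inequality, applied at each $t$, bounds the deviation of the time integrals by $CT\sqrt{V/N}$. For finitely many pairs $(v,\rho)$, the stochastic integrals are $L^2$ limits of Riemann sums on refined grids. Proposition 2(a) and Theorem 2(b), with $r=m$, $A_i=I_m$ and $w=2$, bound their contribution. Monotone convergence gives (9). If $\mathcal T$ contains the sign functions, then $\sup_\rho|G(v,\rho)|=\mathcal E(v)$, and the last claim follows from (9).

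**Corollary 3.** Fix $\rho_0\in\mathcal T$, and put $x=\mathbb E|\hat\rho-\bar R|_n^2$ and $x_0=\mathbb E|\rho_0-\bar R|_n^2$. Optimality of $\hat\rho$ gives

$$x\le x_0+\frac2{NT}\,\mathbb ES(\hat\rho-\rho_0).$$

Let $\delta^2=\max\{\varepsilon^2,\frac14\mathbb E|\hat\rho-\rho_0|_n^2\}$, so that $\delta\le1$ and $\delta^2\le\varepsilon^2+(x+x_0)/2$. Apply (8) and (4) to the class $(\mathcal T-\rho_0)/2$. The last term is at most

$$C\varepsilon\delta\log^{5/2}(\mathrm e/\varepsilon)\le\tfrac23\delta^2+C\varepsilon^2\log^5(\mathrm e/\varepsilon).$$

Rearranging gives $x\le2x_0+C\varepsilon^2\log^5(\mathrm e/\varepsilon)$. $\square$
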